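# Load Balancing with Partial Queue Information and Exogenous Arrivals: The Exact Limit of Threshold Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a dispatcher that learns a server's backlog only when it selects that server. Chadaga and Modiano showed that, for a blocking server of capacity $K$, the single-arm decoupled problem is solved by a threshold on the age of the last observation. Their proof needs servers with no traffic of their own, and they left exogenous arrivals open. We determine how far the result extends when each server evolves as an M/M/1/$K$ queue with exogenous load $\rho$. For every $K\ge2$, service rate and discount factor, a threshold policy is optimal at all positive subsidies if and only if
$$\rho\le \frac{1}{4\cos^2(\pi/(K+1))}.$$
Hence $1/4$ is the largest load that is safe for all capacities. Above the critical load, we give an explicit interval of subsidies at which the server must be probed at some age and left idle at all large ages. If exogenous jobs arrive in batches of $K$, this failure occurs at every positive load. For Poisson arrivals, we also prove Whittle indexability at every load when $K=2$.

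## I. Introduction

A dispatcher in a large server system can rarely afford to poll every queue. A cheap alternative is to let the selected server report its backlog in its acknowledgment. Chadaga and Modiano [1] model this as a restless multi-arm bandit (RMAB) [2], in which the state of a server is its last observed backlog together with the age of that observation. They study a finite queue, which is filled whenever it is selected, and a blocking queue, which accepts jobs only when empty. They prove threshold optimality for both models. They also prove indexability for the finite queue, and for the blocking queue when $K\le2$ or the discount factor is at most $1/2$.

The formulation in [1] allows servers to receive jobs from other sources. The analysis excludes such jobs, so that the transition matrix is lower triangular, and the extension is listed as future work. The restriction matters. Without exogenous jobs, waiting can only make a server more likely to be empty. With them, the server may empty and fill again unobserved.

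Related threshold results do not cover this case. The argument in [1] builds on the inspection models of Rosenfield [3] and Levin [4], and Rosenfield's theorem also assumes a triangular matrix. Avrachenkov, Piunovskiy and Zhang [5] obtain thresholds in the age for restart problems. They assume that the expected running cost does not decrease in one step from any state, which on a finite irreducible chain forces a constant cost. Krishna, Meshram and Kaza [6], [7] allow birth-death dynamics, but their thresholds are in the likelihood ratio order of beliefs. Their explicit conditions also need a reward gap between all adjacent states, whereas the blocking reward is zero at every non-empty state.

In this paper, we find the exact amount of Poisson exogenous traffic that the threshold theorem of [1] tolerates. Our contributions are as follows.

- **A limit on threshold optimality.** For every $K\ge2$ and every discount factor, it fails on an explicit interval of subsidies once the load exceeds $\rho_K:=1/(4\cos^2(\pi/(K+1)))$. With batches of $K$ jobs, it fails at every positive load (Theorem 1).
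- **A matching extension.** For Poisson arrivals with load at most $\rho_K$, thresholds are optimal at every positive subsidy and are ordered by the observed backlog (Theorem 2). This is our main technical result.
- **Results that hold at every Poisson load.** The finite queue keeps its thresholds and its closed-form index (Proposition 1). The blocking queue with $K=2$ remains indexable (Theorem 3), although its index is not non-decreasing in the age when $\rho>1$.

The constant $\rho_K$ is the load above which the probability of being empty, starting from one job, overshoots its limit. Such transient properties are a classical subject [8], [9], and we claim no novelty for this criterion. The difficulty is that a probe also yields information, so the criterion alone does not determine the optimal policy. We control the value of this information by combining total positivity [10], reflection as in the moving plane method [11], and Sturm's counting of sign changes [12].

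Sections II and III describe the model and the decoupled problem. Sections IV and V treat the finite and blocking queues. Section VI gives numerical examples and Section VII concludes. The longer proofs are in the appendices.

## II. Problem Formulation

There are $N$ servers of capacity $K\ge2$. At each integer time, the dispatcher probes one server and sees its backlog $Q$. It then sends $K-Q$ jobs in Model 1, and $K\,\mathbb I[Q=0]$ jobs in Model 2. The reward is the number of jobs sent, discounted by $\beta\in(0,1)$.

Between decisions, a server evolves as an M/M/1/$K$ queue with service rate $\mu>0$ and exogenous arrival rate $\nu>0$. Its exogenous load is $\rho:=\nu/\mu$. The generator is
$$(Lu)(y)=\nu\,[u(y+1)-u(y)]-\mu\,[u(y)-u(y-1)],\qquad 0\le y\le K,$$
where $u(-1):=u(0)$ and $u(K+1):=u(K)$. We write $P(t):=e^{tL}$ and $P:=P(1)$. Setting $\nu=0$ gives exactly the Poisson departure model analyzed in [1]. The chain is reversible, with stationary law $p_y\propto\rho^y$. We denote the unit vector at $y$ by $\delta_y$.

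The *sign pattern* of a vector is its sequence of signs, with zeros deleted and repeats merged. We use the following standard result.

**Lemma 1 (Total Positivity [10]).** *Let $J$ be tridiagonal with non-negative off-diagonal entries, and let $t\ge0$. Then all minors of $e^{tJ}$ are non-negative, and the sign pattern of $e^{tJ}x$ is a subsequence of that of $x$.*

In particular, $P_{qy}(t)/P_{q0}(t)$ is non-decreasing in $q$.

Put $s:=\sqrt\rho$, $\sigma:=\mu s$ and $\theta_K:=\pi/(K+1)$. Let $A$ be the adjacency matrix of the path $\{1,\dots,K\}$, and let $M(t):=e^{-(\mu+\nu)t}e^{\sigma tA}$. If $\dot u=Lu$ and $\Delta(y):=u(y)-u(y-1)$, then $X(y):=s^y\Delta(y)$ satisfies
$$\dot X(y)=\sigma\,[X(y-1)+X(y+1)]-(\mu+\nu)X(y),\tag{1}$$
with $X(0)=X(K+1)=0$. Hence the tail probabilities $T_n(y):=\sum_{j\ge n}P_{yj}(t)$ have increments
$$\Delta_n(y):=T_n(y)-T_n(y-1)=s^{n-y}M_{ny}(t)\ge0,\qquad 1\le n,y\le K.\tag{2}$$
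In particular, $P_{q0}(t)$ is non-increasing in $q$.

By (1), the non-zero eigenvalues of $L$ are $2\sigma\cos(j\theta_K)-\mu-\nu$ for $j=1,\dots,K$. Denote the largest by $-\alpha$. Its eigenfunction $f$ can be taken to have increments $s^{-y}\sin(y\theta_K)>0$. Then $Lf=-\alpha f$ gives
$$\alpha f(q)=\mu s^{-q}\,[\sin(q\theta_K)-s\sin((q+1)\theta_K)],\qquad 1\le q\le K.\tag{3}$$
Write $\langle g,f\rangle:=\sum_yp_yg(y)f(y)$. As $t\to\infty$, every vector $g$ satisfies
$$(P(t)g)(q)=p\cdot g+e^{-\alpha t}\left(f(q)\frac{\langle g,f\rangle}{\langle f,f\rangle}+o(1)\right).\tag{4}$$

## III. The Single-Arm Decoupled Problem

Whittle's relaxation separates the servers and pays a subsidy $\gamma>0$ for each idle slot. The state is $(q,\tau)$, where $q\in\{1,\dots,K\}$ is the backlog just after the last probe and $\tau\ge1$ is its age.

A *threshold policy* probes at $(q,\tau)$ exactly when $\tau\ge\tau_q^*$, for some $\tau_q^*\in\{1,2,\dots,\infty\}$. As in [1], optimal means optimal from every state. The arm is *indexable* if the set of states where idling is optimal grows with $\gamma$. The Whittle index $I(q,\tau)$ is then the smallest subsidy at which idling is optimal at $(q,\tau)$.

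Let $v$ be the optimal value minus $\gamma/(1-\beta)$. For Model 2, $v\ge0$ is the unique bounded solution of the Bellman equation
$$v(q,\tau)=\max\{\beta v(q,\tau+1),\ (P^\tau w)(q)\},\tag{5}$$
where $w(0):=K+\beta v(K,1)-\gamma$ and $w(y):=\beta v(y,1)-\gamma$ for $y\ge1$. Iterating gives $v(q,\tau)=\sup_{l\ge0}\beta^l(P^{\tau+l}w)(q)$.

Set $Z:=K+\beta v(K,1)\ge K$, $c:=\gamma/Z$ and $W:=w/Z$. Then
$$W(0)=1-c,\qquad W(y)=-c+\sup_{\tau\ge1}\beta^\tau(P^\tau W)(y)\quad(y\ge1).\tag{6}$$
The right side is a $\beta$-contraction. So (6) has a unique solution for each $c$, and this solution is continuous in $c$. The supremum is non-negative because its terms tend to zero.

Define $h:=\beta PW-W$ and $u_\tau:=P^\tau h$. Up to the factor $Z$, $u_\tau(q)$ is the gain from postponing a probe at $(q,\tau)$ by one slot. Telescoping (6) gives
$$\sup_{k\ge1}\sum_{\tau=0}^{k-1}\beta^\tau u_\tau(y)=c,\qquad y\ge1.\tag{7}$$
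The next lemma is a quantitative form of the information inequality used in [1], [4].

**Lemma 2.** *Let $0<c\le1$. Then $h(0)\le-(1-\beta)(1-c)$, and*
$$c\,(1-\beta+\beta P_{y0})\le h(y)\le c,\qquad y\ge1.$$

*Proof.* If $W$ had a maximum larger than $W(0)\ge0$, then (6) would give $\max W\le-c+\beta\max W$, which is impossible. So $\max W=W(0)$, and the bound on $h(0)$ follows.

Together with (6), this also shows that $\beta^\tau P^\tau W\le W+c(1-\delta_0)$ for all $\tau\ge0$. Applying $\beta P$ and taking the supremum over $\tau$ gives $W(y)+c\le\beta(PW)(y)+\beta c(1-P_{y0})$. This is the lower bound. The upper bound is the term $k=1$ in (7). ∎

## IV. Model 1: Finite Queues

In this model $q=K$ always, and exogenous arrivals cause no difficulty. Let $E(t):=\sum_yyP_{Ky}(t)$.

**Proposition 1.** *At every load, Model 1 has an optimal threshold policy and is indexable. Its index has the form found in [1],*
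$$I(K,\tau)=K-\frac{(1-\beta^{\tau+1})E(\tau)-\beta(1-\beta^\tau)E(\tau+1)}{1-\beta}.$$

*Proof.* By (2), the backlog started from $K$ is stochastically non-increasing in time. So $E$ is non-increasing, and $\dot E=\nu(1-P_{KK}(t))-\mu(1-P_{K0}(t))$ is non-decreasing. (This convexity is known more generally [13].)

Probing at age $\tau$ is worth $K-E(\tau)+\beta v(K,1)-\gamma$. The gain from postponing by one slot is therefore
$$(1-\beta)E(\tau)+\beta[E(\tau)-E(\tau+1)]-(1-\beta)[K+\beta v(K,1)-\gamma].$$
It is non-increasing in $\tau$ and strictly increasing in $\gamma$, which gives thresholds and indexability. When it vanishes, the probing periods $k=\tau$ and $k=\tau+1$ are both optimal. Equating their values $\beta^{k-1}(K-E(k)-\gamma)/(1-\beta^k)$ gives the formula. ∎

## V. Model 2: Blocking Finite Queues

### A. Failure of threshold optimality

Let $\bar p:=\sup_{\tau\ge1}P_{10}(\tau)$, where $\tau$ ranges over the integers.

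**Theorem 1.** *Fix $K\ge2$, $\mu>0$ and $\beta\in(0,1)$. Suppose that either*

1. *$\rho>\rho_K$, or*
2. *exogenous jobs instead arrive in batches of $K$, at any Poisson rate $\varepsilon>0$, and jobs that do not fit are lost. In this case $P$ and $p$ refer to the batch chain.*

*Then $\bar p>p_0$. For every subsidy with*
$$(1-\beta)p_0+\beta\bar p<\gamma/K<\bar p,\tag{8}$$
*probing is the only optimal action at some state $(1,\tau_0)$, and idling is the only optimal action at $(1,\tau)$ for all large $\tau$. Hence no threshold policy is optimal.*

*Proof.* In case 1 we have $2s\cos\theta_K>1$, so (3) gives $f(0)<f(1)<0$. By (4) with $g=\delta_0$, we have $P_{10}(t)>p_0$ for large $t$.

In case 2, let $N_t$ be a Poisson process of rate $\mu$. Conditioning on the time since the last batch,
$$P_{q0}(t)=e^{-\varepsilon t}\,\mathbb P[N_t\ge q]+\int_0^t\varepsilon e^{-\varepsilon r}\,\mathbb P[N_r\ge K]\,dr.$$
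Since $\mathbb P[N_r<K]\ge\mu re^{-\mu r}$,
$$P_{10}(t)-p_0=\int_t^\infty\varepsilon e^{-\varepsilon r}\,\mathbb P[N_r<K]\,dr-e^{-(\varepsilon+\mu)t}\ \ge\ e^{-(\varepsilon+\mu)t}\left(\frac{\varepsilon\mu t}{\varepsilon+\mu}-1\right),$$
which is positive for large $t$.

In both cases $\bar p>p_0$, and $P_{q0}(\tau)$ is non-increasing in $q$. Hence $P_{q0}(\tau)\le\bar p$ for $q\ge1$, and $P_{K0}(\tau)\le p_0$.

Let $W$ solve (6) with $c=\gamma/K$, and put $U(y):=W(y)+c\ge0$ for $y\ge1$. From (6), $\max U\le\beta(\bar p-c+\max U)$. So $\max U\le\beta(\bar p-c)/(1-\beta)<c-p_0$, by (8). Moreover,
$$P_{q0}(\tau)-c\le(P^\tau W)(q)\le P_{q0}(\tau)-c+\max U.\tag{9}$$
For $q=K$ the right side is negative at every age, so $U(K)=0$. Therefore $v(q,\tau):=K\sup_{l\ge0}\beta^l(P^{\tau+l}W)(q)$ solves (5) with $w=KW$.

By (9), $\beta^\tau(P^\tau W)(1)$ has a positive maximum. At its largest maximizer $\tau_0$, probing is strictly better than idling. Since $P_{10}(\tau)\to p_0$, (9) also gives $(P^\tau W)(1)<0$ for large $\tau$. At those ages, idling is strictly better. ∎

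### B. Threshold optimality

We now show that case 1 of Theorem 1 is sharp. We need $u_\tau(q)$ to change sign only once in $\tau$. Write
$$\frac{u_\tau(q)}{P_{q0}(\tau)}=h(0)+\sum_{y\ge1}\frac{P_{qy}(\tau)}{P_{q0}(\tau)}\,h(y).\tag{10}$$
When $\nu=0$, every ratio in the sum is non-increasing in time. When $\nu>0$, the ratio $P_{qy}(t)/P_{q0}(t)$ is of order $t^{y-2q}$ for $y\ge q$ and small $t$. It therefore increases at first whenever $y>2q$, however light the load. The next proposition shows that the term $y=1$ outweighs all increasing terms, provided $h(1)$ is large enough. Set $C:=1+2\rho$.

**Proposition 2.** *Let $\rho\le\rho_K$, and let $0\le g(y)\le Cg(1)$ for $y=1,\dots,K$. Then, for every $q\ge1$,*
$$\sum_{y\ge1}\frac{P_{qy}(t)}{P_{q0}(t)}\,g(y)$$
*is non-increasing in $t>0$.*

The proof is in Appendix A. To apply the proposition, we need the bound $h(y)\le Ch(1)$. This bound implies the threshold structure, and the threshold structure in turn implies the strict bound. Continuity in $c$ then gives both.

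**Theorem 2.** *Fix $K\ge2$, $\mu>0$, $\beta\in(0,1)$ and $0<\rho\le\rho_K$. For every $\gamma>0$, there are thresholds $\tau_1^*\le\dots\le\tau_K^*$ such that probing is optimal at $(q,\tau)$ if and only if $\tau\ge\tau_q^*$. The thresholds are all finite if $\gamma<Kp_0$, and all infinite otherwise. Further, if idling is optimal at $(q,\tau+1)$, then it is optimal at $(q,\tau)$.*

The proof is in Appendix B. Together, Theorems 1 and 2 show that the critical load depends on neither the service rate nor the discount factor.

### C. Indexability for special cases

For $\beta\le1/2$, the usual argument for indexability [1], [14] needs no assumption on $P$. As functions of $\gamma$, the probing value in (5) has slope at most $-1$, while the idling value has slope at least $-\beta/(1-\beta)\ge-1$. The other special case of [1] also survives exogenous arrivals, even where thresholds do not.

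**Theorem 3.** *For $K=2$, Model 2 is indexable for all $\mu,\nu>0$ and $\beta\in(0,1)$.*

The proof is in Appendix C.

**Corollary 1.** *Suppose that $K=2$ or $\beta\le1/2$. Then the Whittle index exists at every load. It is non-decreasing in $\tau$ for every $q$ if and only if $\rho\le\rho_K$.*

*Proof.* For $\rho\le\rho_K$, use the last statement of Theorem 2. For $\rho>\rho_K$ and $\gamma$ as in (8), Theorem 1 gives $I(1,\tau_0)>\gamma\ge I(1,\tau)$ for large $\tau$. ∎

## VI. Numerical Examples

The critical load approaches $1/4$ quickly.

| $K$ | 2 | 3 | 4 | 5 | 6 | 10 | $\to\infty$ |
|---|---|---|---|---|---|---|---|
| $\rho_K$ | 1 | 1/2 | 0.382 | 1/3 | 0.308 | 0.272 | 1/4 |

For an explicit failure, take $K=2$, $\mu=0.1$ and $\nu=0.4$. Then
$$P_{10}(t)=\tfrac1{21}+\tfrac16e^{-0.3t}-\tfrac3{14}e^{-0.7t}.$$
Here $\bar p=P_{10}(3)\approx0.0891$, almost twice $p_0\approx0.0476$. With $\beta=0.9$, the subsidy $\gamma=0.175$ satisfies (8). This arm is indexable by Theorem 3, but it has no optimal threshold policy at this subsidy.

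## VII. Conclusion

For M/M/1/$K$ servers, the threshold theorem for blocking queues extends exactly up to exogenous load $1/(4\cos^2(\pi/(K+1)))$. No positive bound on the load suffices once batch arrivals are allowed. At the subsidies in our examples, a refilled server is never probed again. We do not know whether thresholds can also fail at subsidies where it is. We also leave open indexability for general $K$ and $\beta$.

## Appendix A: Proof of Proposition 2

Throughout, $\rho\le\rho_K$, that is, $2s\cos\theta_K\le1$. Diagonalizing $A$ gives
$$M_{ny}(t)=\int\frac{\sin n\theta\,\sin y\theta}{\sin^2\theta}\,d\omega_t(\theta).\tag{11}$$
Here $\omega_t$ has mass $\frac2{K+1}\sin^2\theta\;e^{(\mu z-\mu-\nu)t}$ at $\theta=j\theta_K$ for $j=1,\dots,K$, and $z:=2s\cos\theta$. The load condition says that $|z|\le1$ at these points.

Write $m_y:=M_{1y}(t)$, with $m_0=m_{K+1}=0$. For $t>0$, put $x_y:=s\,m_{y+1}/m_y$.

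**Lemma 3.** *The following hold.*

1. *For $1\le y\le K$, $x_y$ is non-decreasing in $t$, $x_y\le(y+1)/(2y)$, and $m_y/y$ is non-increasing in $y$.*
2. *$f(q)>0$ for $q\ge2$.*
3. *$P_{q0}(t)$ is strictly increasing in $t$ for $q\ge1$, and $C\,P_{10}(1)>1-e^{-(\mu+\nu)}$.*

*Proof.* The first row of $M(t+r)$ is a non-negative combination of the rows of $M(t)$. By Lemma 1, $M_{n,y+1}/M_{ny}\ge m_{y+1}/m_y$ for all $n$. So $m_{y+1}/m_y$ is non-decreasing in $t$, and it is at most its limit
$$\frac{\sin((y+1)\theta_K)}{\sin(y\theta_K)}=\cos\theta_K+\sin\theta_K\cot(y\theta_K)\le\frac{y+1}{y}\cos\theta_K.$$
The last step holds because $x\cot x$ decreases on $(0,\pi)$. This proves part 1, and part 2 follows from (3).

By (2), $\dot P_{q0}=\mu s^{1-q}m_q(1-x_q)\ge0$. Since $P_{q0}$ is analytic and non-constant, it is strictly increasing. For $q=1$, we have $\dot P_{10}=\mu\int(1-z)\,d\omega_t$. Since $A_{11}=0$ and $(A^2)_{11}=1$, the measure $(1-z)\,d\omega_0$ is a probability measure under which $z$ has mean $-\rho$. Jensen's inequality gives $\dot P_{10}\ge\mu e^{-(\mu+2\nu)t}$. Hence $CP_{10}(1)\ge1-e^{-(\mu+2\nu)}$. ∎

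### Step 1: Reduction to two-level weights

Fix $q\ge1$ and $t>0$. Put $\kappa:=\dot P_{q0}/P_{q0}\ge0$ and
$$D(y):=\dot P_{qy}-\kappa P_{qy}=P_{q0}\,\frac{d}{dt}\frac{P_{qy}}{P_{q0}}.$$
We must show that $\sum_{y\ge1}g(y)D(y)\le0$. By continuity, we may exclude isolated values of $t$.

We first show that $D(1)\le0$. The sums $G_j:=\sum_{y\le j}P_{qy}(t)$ satisfy $\dot G_K=0$ and $\dot G_j=\mu G_{j+1}+\nu G_{j-1}-(\mu+\nu)G_j$ for $0\le j<K$, with $G_{-1}=0$. For any constant $\kappa'>0$, the vector $\dot G-\kappa'G$ solves the same system and has initial sign pattern $(+,-)$. If $D(1)>0$, then for $\kappa'$ slightly above $\kappa$ its pattern at time $t$ would begin with $(-,+)$. This contradicts Lemma 1.

The ratio $P_{q1}/P_{q0}$ is analytic for $t>0$ and unbounded as $t\to0$. So $D(1)=0$ only at isolated times, and we may assume $D(1)<0$.

The row vector $D$ equals $\delta_q^{\mathsf T}(L-\kappa I)P(t)$, so its sign pattern is a subsequence of $(+,-,+)$. Since $D(1)<0$, no negative entry follows a positive one among $D(2),\dots,D(K)$. The positive entries therefore sum to a tail sum of $D$, and it suffices to prove
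$$D(1)+C\sum_{y\ge n}D(y)\le0,\qquad 2\le n\le K.\tag{12}$$

### Step 2: The case $q=1$

Let $Y_n:=s^{n-1}\sin n\theta/\sin\theta$. By (2) and (11),
$$\dot T_n(1)=\nu\Delta_n(2)-\mu\Delta_n(1)=-\mu\int Y_n\,(1-z)\,d\omega_t.$$
From $\dot P_{10}=\mu P_{11}-\nu P_{10}\ge0$ we get $\kappa P_{11}\ge\rho\dot P_{10}$. Using $P_{11}=T_1(1)-T_2(1)$ and $\kappa T_n(1)\ge0$, the left side of (12) is at most
$$-\mu\int F_n\,(1-z)\,d\omega_t,\qquad F_n:=1+\rho-z+CY_n.$$
We check that $F_n\ge0$, using $|z|\le1$ and $\rho\le\rho_K\le\rho_n$. This is immediate whenever $Y_n\ge0$.

- **$n=2$.** Here $Y_2=z$ and $\rho\le1$, so $F_2=1+\rho+2\rho z\ge0$.
- **$n=3$.** Here $Y_3=z^2-\rho$ and $\rho\le1/2$, so $F_3\ge1-2\rho^2-z+z^2\ge1/4$.
- **$n=4$.** Here $Y_4=z^3-2\rho z$ and $\rho<2/5$. If $z\le0$, then $Y_4\ge z$ and $F_4\ge F_2$. If $z>0$ and $Y_4<0$, then $z<\sqrt{2\rho}$, so $1+\rho-z\ge1/2$. Also $C|Y_4|\le C\frac{4\rho}3\sqrt{2\rho/3}<0.496$.
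- **$n\ge5$.** Here $\rho\le1/3$ and $C\le5/3$. If $\theta\le\pi/n$, then $Y_n\ge0$. If $\theta\ge\pi-\pi/n$, then $z\le0$ and $C|Y_n|\le\frac53\,n\,3^{-(n-1)/2}<1$. Otherwise, use $1+\rho-z\ge\sin^2\theta$ and $|Y_n|\le s^{n-1}/\sin\theta$, together with
$$\sin^3\theta\ge\left(\tfrac5n\sin\tfrac\pi5\right)^3\ge\tfrac53\,3^{-(n-1)/2}\ge Cs^{n-1}.$$
The middle inequality holds at $n=5$ because $\sin^3(\pi/5)>0.2>5/27$. It persists for larger $n$ because $(6/5)^3<\sqrt3$.

### Step 3: A reflection criterion for $q\ge2$

Let $g\ge0$ be non-zero with $g(0)=0$. Define $R(t):=(P(t)g)(q)/P_{q0}(t)$, whose limit is $R_\infty=\sum_y\rho^yg(y)$. For $r\ge R_\infty$, let $u:=P(t)(g-r\delta_0)$. Suppose that $u$ is defined on $\{-1,\dots,2q+1\}$, by an extension if necessary, so that $u(-1)=u(0)$ and
$$\dot u(y)=\nu u(y+1)+\mu u(y-1)-(\mu+\nu)u(y),\qquad 0\le y\le2q.\tag{13}$$
For a constant $B$, put
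$$S(j):=s^ju(q+j)+s^{-j}u(q-j),$$
$$b:=u(2q+1)-Bu(2q)+\rho^{-q-1}(1-B\rho)\,u(0).$$
Let $\mathcal C$ be the set of vectors $(S(0),\dots,S(q))$ in which no negative entry precedes a positive one.

**Lemma 4.** *Let $q\ge2$. Suppose that, for every $r\ge R_\infty$, we have $S\in\mathcal C$ at time $0$ and $b\le0$ at all times. Then $R$ is non-increasing and non-constant.*

*Proof.* By (13), $S$ satisfies (1) for $0\le j\le q$, with $S(-1)=S(1)$ and $S(q+1)=BsS(q)+s^{q+1}b$. Thus
$$\dot S=JS+\sigma s^{q+1}b\,\delta_q,$$
where $J$ is tridiagonal with non-negative off-diagonal entries. The solution is a limit of schemes that alternately apply $e^{\epsilon J}$ and decrease the last coordinate. Both operations preserve the closed set $\mathcal C$, so $S\in\mathcal C$ at all times.

If $S(0)=2u(q)$ is negative at time $t_1$, then the whole vector $S$ is non-positive at $t_1$. It stays non-positive, because $e^{tJ}\ge0$ and $b\le0$. Hence, for $r\ge R_\infty$,
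$$R(t_1)<r\ \Longrightarrow\ R(t)\le r\ \text{ for all }t>t_1.\tag{14}$$

Now $\langle g-R_\infty\delta_0,f\rangle=\sum_yp_yg(y)[f(y)-f(0)]>0$, and $f(q)>0$ by Lemma 3. So (4) gives $R(t)>R_\infty$ for large $t$, and $R$ is non-constant. Taking $r=R_\infty$ in (14) then shows that $R\ge R_\infty$ everywhere. Finally, letting $r\downarrow R(t_1)$ in (14) shows that $R$ is non-increasing. ∎

### Step 4: The case $q\ge2$ and $2q\ge K$

Take $g=\delta_K$ and $B=1$. The vector $g-r\delta_0$ is non-decreasing. So the increments $\Delta$ of $u$ are non-negative, and $u(0)\le p\cdot u\le0$.

Extend $u$ beyond $K$ through the increments
$$\Delta(K+1+i):=-\rho^{-i}\Delta(K+1-i),\qquad 0\le i\le K+1.$$
This is the odd reflection of $s^y\Delta(y)$ about $K+1$. It preserves (1), and summing the increments gives (13).

At time $0$, $u$ equals $-r$ at $0$ and vanishes on $\{1,\dots,K-1\}$. It equals $1$ at $K$ and $K+1$, and $1-1/\rho\le0$ on $\{K+2,\dots,2K\}$. The value $-r$ enters only the last coordinate of $S$, so $S\in\mathcal C$. Since $2q+1\ge K+1$,
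$$b=\Delta(2q+1)+\rho^{-q-1}(1-\rho)u(0)\le0.$$

Lemma 4 and analyticity give $D(K)<0$ except at isolated times. Since $D(1)<0$ too, the sign pattern in Step 1 forces $D(y)\le0$ for all $y\ge1$. This proves (12).

### Step 5: The case $q\ge2$ and $2q<K$

Now $K\ge5$, so $\rho\le1/3$ and $C\le5/3$. Let $\ell:=2q\ge4$. Take $g=\delta_1+C\,\mathbb I[\,\cdot\ge n]$ and $B=4/(5\rho)$. Then (12) says that $R$ is non-increasing. At time $0$, only the last coordinate of $S$ can be negative, so $S\in\mathcal C$. It remains to show that $b\le0$.

Define
$$\Psi_j:=\Delta_j(\ell+1)-(B-1)\sum_{y=1}^{\ell}\Delta_j(y),\qquad \Gamma:=\tfrac15\rho^{-q-1}-(B-1)>0.$$
The increments of $u$ are $(1+r)\Delta_1-\Delta_2+C\Delta_n$. Therefore
$$b=(1+r)\Psi_1-\Psi_2+C\Psi_n+\Gamma u(0).$$
We prove three estimates:

- **(a)** $\Psi_j\le0$ for $j\le\ell$, and $\Psi_j\le m_1$ for $j>\ell$.
- **(b)** $(1+\rho)\Psi_1-\Psi_2\le-(B-1)\rho\,m_1$.
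- **(c)** $u(0)\le-\rho\,m_1$.

Since $r\ge R_\infty\ge\rho$, these give
$$b\le\left(C-\tfrac15\rho^{-q}\right)m_1\le\left(\tfrac53-\tfrac95\right)m_1\le0,$$
and Lemma 4 completes the proof.

*Proof of (a).* Extend $m_y$ beyond $K$ by (11), so that $m_{2K+2-y}=-m_y$. The identity $\sin j\theta\,\sin(j+1)\theta=\sin\theta\sum_{i=1}^j\sin2i\theta$ gives $M_{j,j+1}=\sum_{i=1}^jm_{2i}$. Hence $M_{\ell,\ell+1}-M_{\ell,\ell-1}=m_{2\ell}$.

If $2\ell>K$, then $m_{2\ell}\le0$. Otherwise, Lemma 3 gives $m_{2i}\ge(i/\ell)\,m_{2\ell}$, so $m_{2\ell}\le\frac2{\ell+1}M_{\ell,\ell+1}$. In both cases, $M_{\ell,\ell-1}\ge\frac35M_{\ell,\ell+1}$.

Since $1-z\ge0$, (11) also gives $M_{\ell\ell}\ge s(M_{\ell,\ell-1}+M_{\ell,\ell+1})$. Keeping only $y=\ell-1$ and $y=\ell$ in the sum that defines $\Psi_\ell$,
$$s\Psi_\ell\le M_{\ell,\ell+1}-(B-1)s\,(M_{\ell\ell}+sM_{\ell,\ell-1})\le\left[1-\tfrac{11}5\left(\tfrac45-\rho\right)\right]M_{\ell,\ell+1}\le0.$$

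As a function of $j$, $s^{-j}\Psi_j$ solves (1), and we have just shown that it is non-positive at $j=\ell$. For $j<\ell$ it starts non-positive, so it stays non-positive by the maximum principle.

On $\{\ell+1,\dots,K\}$, compare it with $s^{-\ell-1}m_{j-\ell}$. This function solves (1), has the same initial values there, and is non-negative at $j=\ell$ and $j=K+1$. Therefore $\Psi_j\le s^{j-\ell-1}m_{j-\ell}\le m_1$, where the last step uses $x_y\le1$.

*Proof of (b).* Since $M$ commutes with $A$, we have $\Delta_2(y)=\Delta_1(y-1)+\rho\Delta_1(y+1)$. Put $\eta(y):=\Delta_1(y)-\rho\Delta_1(y+1)$, so that $\eta(0)=-\rho m_1$. Then $(1+\rho)\Delta_1(y)-\Delta_2(y)=\eta(y)-\eta(y-1)$, and
$$(1+\rho)\Psi_1-\Psi_2=\eta(\ell+1)-B\eta(\ell)-(B-1)\rho\,m_1.$$
For $y\ge1$, we have $\rho\Delta_1(y+1)=x_y\Delta_1(y)$. So the required inequality $\eta(\ell+1)\le B\eta(\ell)$ is equivalent to
$$x_{\ell+1}+\frac4{5x_\ell}\ge\frac95.\tag{15}$$
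By (1), $\dot m_y/m_y=\mu(x_y+\rho/x_{y-1})-\mu-\nu$ for $y\ge2$. Since $x_\ell$ is non-decreasing in time,
$$x_{\ell+1}+\rho/x_\ell\ge x_\ell+\rho/x_{\ell-1}.$$
Using $x_{\ell-1},x_\ell\le2/3$ and $\rho\le1/3$, we get $x_{\ell+1}\ge x_\ell+\frac12-\frac1{3x_\ell}$. The left side of (15) is thus at least
$$x_\ell+\frac7{15x_\ell}+\frac12\ge2\sqrt{7/15}+\frac12>\frac95.$$

*Proof of (c).* Reversibility gives $P_{0y}(t)=\rho^yP_{y0}(t)$. Since $r\ge R_\infty$ and $P_{y0}(t)\le P_{00}(t)$,
$$u(0)\le\sum_{y\ge1}\rho^yg(y)\,[P_{y0}(t)-P_{00}(t)]\le\rho\,[P_{10}(t)-P_{00}(t)]=-\rho\,m_1.\qquad∎$$

## Appendix B: Proof of Theorem 2

By Lemma 3, $P_{q0}(\tau)<p_0$ for $q\ge1$. If $\gamma\ge Kp_0$, then $v=0$ solves (5), and idling is the only optimal action at every state.

If $\gamma<Kp_0$, then $c\in(0,p_0)$. We study (6) on this whole interval. Since $W\ge\delta_0-c$, we have $p\cdot W>0$. Hence
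$$p\cdot u_\tau=p\cdot h=-(1-\beta)\,p\cdot W<0.\tag{16}$$
By Lemma 2, $H(c):=\max_{y\ge1}h(y)/h(1)$ is well defined and continuous.

**Step 1: $H(c)\le C$ implies the conclusions of the theorem.** By Proposition 2, the ratio (10) is non-increasing in $\tau$. By Lemma 1, it is non-decreasing in $q$. By (16), its limit in $\tau$ is negative. So
$$\tau_q^*:=\min\{\tau\ge1:u_\tau(q)\le0\}$$
is finite and non-decreasing in $q$.

The sequence $\beta^\tau(P^\tau W)(q)$ has increments $\beta^\tau u_\tau(q)$, whose signs are non-increasing in $\tau$. Therefore probing is optimal exactly when $u_\tau(q)\le0$, and idling is optimal exactly when $u_\tau(q)\ge0$.

**Step 2: $H(c)\le C$ implies $H(c)<C$.** Let $k:=\tau_1^*$. For $0\le\tau<k$, we have $u_\tau(y)>0$ for all $y\ge1$, and hence $u_\tau(0)<0$ by (16). By (7) and Step 1,
$$\sum_{\tau<k}\beta^\tau u_\tau(y)\le c=\sum_{\tau<k}\beta^\tau u_\tau(1),\qquad y\ge1.\tag{17}$$

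Let $a:=e^{-(\mu+\nu)}$ and fix $y\ge2$. Since $P_{yy}\ge a$, $P_{11}\ge a$ and $P_{y0}\le P_{10}$, we have for $\tau<k$
$$u_{\tau+1}(y)\ge a\,u_\tau(y)+P_{10}u_\tau(0),$$
$$u_{\tau+1}(1)=a\,u_\tau(1)+P_{10}u_\tau(0)+e_\tau,$$
where $e_\tau:=\sum_{j\ge1}(P_{1j}-a\,\mathbb I[j=1])\,u_\tau(j)\ge0$. By (17), $\sum_{\tau<k}\beta^\tau e_\tau\le c\,(1-a-P_{10})$.

The differences $d_\tau:=u_\tau(y)-u_\tau(1)$ satisfy $d_{\tau+1}\ge a\,d_\tau-e_\tau$. So $d_\tau\ge a^\tau d_0-\sum_{j<\tau}a^{\tau-1-j}e_j$. Summing and using (17),
$$0\ge\sum_{\tau<k}\beta^\tau d_\tau\ge\big[d_0-\beta c\,(1-a-P_{10})\big]\sum_{\tau<k}(a\beta)^\tau.$$
Thus $h(y)\le h(1)+\beta c\,(1-a-P_{10})$. Lemma 2 gives $h(1)\ge\beta cP_{10}$. Therefore $H(c)\le(1-a)/P_{10}$, which is less than $C$ by Lemma 3.

**Step 3: Continuity.** For $\tau\ge1$, Lemma 2 gives
$$u_\tau(q)\le c-(1-\beta)(1-c)\min_yP_{y0}.$$
This is negative for small $c$. Then (7) gives $h(y)=c$ for all $y\ge1$, so $H(c)=1<C$. By Step 2, $H$ never equals $C$. Hence $H<C$ on all of $(0,p_0)$, and Step 1 applies. ∎

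## Appendix C: Proof of Theorem 3

We adapt the $K=2$ calculation of [1] so that it needs no threshold at $q=1$. For $\gamma\ge K$, idling is optimal everywhere. So let $0<\gamma\le K$, in which case Lemma 2 applies.

Write $w=\chi\mathbf 1+K\delta_0+\xi\delta_1$, where $\chi:=\beta v(2,1)-\gamma$ and $\xi:=\beta[v(1,1)-v(2,1)]$. Each $v(q,1)$ is a supremum of affine functions of $\gamma$ with slopes in $[-1/(1-\beta),0]$. So $\chi$ and $\xi$ are Lipschitz in $\gamma$, and $\chi'\le0$ almost everywhere.

Row $2$ of $P(t+r)$ is a mixture of the rows of $P(t)$. By Lemma 1, the ratio (10) for $q=2$ is therefore non-increasing in $\tau$, at any load. It also dominates the ratio for $q=1$.

Let $\tau_2\le\infty$ be the first age with $u_\tau(2)\le0$. It follows that the supremum in $w(q)+\gamma=\sup_{\tau\ge1}\beta^\tau(P^\tau w)(q)$ is attained at $\tau_2$ for $q=2$, and at some $\tau_1\le\tau_2$ for $q=1$. Here $\beta^\infty:=0$. Wherever $\chi$ and $\xi$ are differentiable, the envelope theorem gives
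$$\chi'+1=\beta^{\tau_2}[\chi'+\xi'P_{21}(\tau_2)],\qquad \chi'+\xi'+1=\beta^{\tau_1}[\chi'+\xi'P_{11}(\tau_1)].\tag{18}$$
Subtracting,
$$\xi'\,[1-\beta^{\tau_1}P_{11}(\tau_1)+\beta^{\tau_2}P_{21}(\tau_2)]=(\beta^{\tau_1}-\beta^{\tau_2})\chi'\le0.$$
Hence $\xi'\le0$.

**States $(1,\tau)$.** The advantage of probing now over waiting $l\le\infty$ slots has derivative
$$(1-\beta^l)\chi'+\xi'\,[P_{11}(\tau)-\beta^lP_{11}(\tau+l)].$$
By reversibility, $P_{11}(t)$ is non-increasing, so this derivative is non-positive. Once idling is optimal, it remains optimal as $\gamma$ grows.

**States $(2,\tau)$.** Idling fails to be optimal exactly when
$$F(\gamma):=(P^\tau w)(2)-\beta(P^{\tau+1}w)(2)>0,$$
and in that case $\tau\ge\tau_2$. By (2),
$$\dot P_{21}(t)=\mu e^{-(\mu+\nu)t}\cosh(\sigma t)\,[1-\tanh(\sigma t)/s].$$
So $P_{21}$ is concave as long as it increases, and it decreases afterwards. Hence $P_{21}(t)/t$ is non-increasing.

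For $\tau\ge\tau_2$, the first equation in (18) and $1-\beta^{\tau_2}\le\tau_2(1-\beta)$ give
$$(1-\beta)|\chi'|\ge|\xi'|\,\beta^{\tau_2}\frac{P_{21}(\tau_2)}{\tau_2}\ge|\xi'|\,\beta^\tau\frac{P_{21}(\tau)}\tau.$$
By Bernoulli's inequality,
$$\beta P_{21}(\tau+1)-P_{21}(\tau)\le[\beta(\tau+1)-\tau]\frac{P_{21}(\tau)}\tau\le\beta^{\tau+1}\frac{P_{21}(\tau)}\tau.$$
Therefore $F'=(1-\beta)\chi'+\xi'[P_{21}(\tau)-\beta P_{21}(\tau+1)]\le0$ almost everywhere on $\{F>0\}$. So $\max\{F,0\}$ is non-increasing in $\gamma$, and idling remains optimal at these states too. ∎
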